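\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Optimal Power Split for the Two-user Symmetric
Gaussian Interference Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehanna, Marcos and Jindal found the largest Han--Kobayashi (HK) sum rate of
the symmetric weak Gaussian interference channel for Gaussian codebooks, no
time sharing, and equal power splits at the two users. We give a short proof
of their theorem that starts from the definition of the HK region and uses no
derivatives. As functions of the private message's
signal-to-interference-plus-noise ratio, the two sum-rate bounds are the
logarithms of a squared line and of a parabola. One factorization shows which
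bound is active, and the three regimes of the theorem can then be read off.
As by-products, we show that unequal splits give no gain in this model, and we
prove the same authors' conjecture on the maximizers of their averaged
expression for unequal splits.
\end{abstract}

\section{Introduction}

Two transmitter--receiver pairs sharing a Gaussian channel form the most basic
model of wireless interference. The capacity region is known when the
interference is strong \cite{HK,Sato}, and the sum capacity is known when it
is sufficiently weak \cite{AV,MK,SKC}. Between these regimes, the standard
inner bound is that of Han and Kobayashi (HK) \cite{HK}, in which each user
divides its power between a private message and a common one. Etkin, Tse and
Wang \cite{ETW} showed that one explicit division comes within a bit of
capacity. For the symmetric channel with Gaussian codebooks, equal splits and
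no time sharing, Mehanna, Marcos and Jindal \cite[Theorem~1]{MMJ} found the
best division exactly.

This paper gives a simpler proof of that theorem. The argument in \cite{MMJ}
first obtains the sum rate as the minimum of two bounds, referring to earlier
work for the optimality of a decoding order. It then treats three ranges of
power separately. This requires the signs of the derivatives of both bounds,
two comparisons at a stationary point, and the location of an intersection;
these calculations are left to the reader. We keep the two bounds, but obtain
them directly by adding constraints. We then replace the calculations with one
substitution and one factorization. What remains is to maximize a line and a
parabola. No result of \cite{MMJ} is used.

The sum rate without time sharing was later optimized for more general channel
parameters by Chen \emph{et al.} \cite{Chen} and by Haghi and Khandani
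\cite{HaghiKhandani,Haghi}. Those works address a larger problem. We have not
examined their proofs in detail, so our step-by-step comparison is with
\cite{MMJ}. Our substitution is an affine function of the reciprocal of the
noise-plus-interference power. Wydaeghe \cite[Sec.~3]{Wydaeghe} uses that
reciprocal to simplify the HK bounds, for cross gain $1/2$, in a counterexample
to the optimality of Gaussian HK coding. Decoding the common messages first is
also a standard idea \cite{ETW,Sason,MMJ}.

Two by-products concern unequal splits, and neither is needed for the main
proof. Corollary~\ref{cor:equal} shows that such splits do not help without
time sharing. We claim no priority for this, since it falls within the problem
studied in \cite{Chen,HaghiKhandani,Haghi}. Theorem~\ref{thm:conj} proves the
rate splitting conjecture of \cite[Appendix~B]{MMJ}, of which we know no
earlier proof.

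\section{Network Model}

We consider the channel
\begin{equation}
 y_1=x_1+\sqrt a\,x_2+z_1,\qquad y_2=\sqrt a\,x_1+x_2+z_2,
\end{equation}
with $0<a<1$, noises $z_i\sim\mathcal{CN}(0,1)$, and transmit power $P>0$ at
each user. Logarithms are to base $2$, and $\gamma(x)=\log(1+x)$.

User $i$ picks $\lambda_i\in[0,1]$ and superposes two independent Gaussian
codewords. The private message $u_i$ has power $p_i=\lambda_iP$ and rate
$R_{iu}$. The common message $w_i$ has power $P-p_i$ and rate $R_{iw}$. There
is no time sharing.

Let $j$ denote the other user. Receiver $i$ sees a multiple access channel
with noise power $1+ap_j$, in which $u_i$, $w_i$ and $w_j$ arrive with powers
$p_i$, $P-p_i$ and $a(P-p_j)$. The HK region \cite{HK} is the set of
nonnegative rates such that, for $i=1,2$ and every
$T\subseteq\{u_i,w_i,w_j\}$,
\begin{equation}\label{eq:mac}
 \text{total rate of }T\le
 \gamma\bigg(\frac{\text{total received power of }T}{1+ap_j}\bigg).
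\end{equation}
The largest value of $R_{1u}+R_{1w}+R_{2u}+R_{2w}$ in this region is denoted
by $R_{HK}(\lambda_1,\lambda_2)$. Throughout,
\begin{equation}
 S=1+P+aP,\qquad c=a^2P+a-1 .
\end{equation}
Note that $-1<c<P$.

\section{Optimized HK Rate}

\subsection{Equal Power Splits}

We begin with the sum rate at a fixed split. For $0\le p\le P$, put
\begin{equation}\label{eq:AB}
 A(p)=\frac{1+aP+p}{1+ap},\qquad B(p)=\frac{S(1+p+ap)}{(1+ap)^2},
\end{equation}
and $F(p)=\min\{A(p)^2,B(p)\}$.

\begin{proposition}\label{prop:rate}
For $0\le\lambda\le1$, we have $R_{HK}(\lambda,\lambda)=\log F(\lambda P)$.
\end{proposition}

\begin{IEEEproof}
Let $p=\lambda P$. Adding the constraints (\ref{eq:mac}) for $\{u_1,w_2\}$ at
receiver~1 and $\{u_2,w_1\}$ at receiver~2 bounds the sum rate by $2\log A$.
Adding those for $\{u_1\}$ at receiver~1 and $\{u_2,w_2,w_1\}$ at receiver~2
bounds it by $\log B$.

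To attain the smaller bound, set
\[
 t=\frac{p}{1+ap},\qquad v=\frac{P-p}{1+p+ap}.
\]
Give each private message the rate $\gamma(t)$, and each common message the
rate $r=\min\{\gamma(av),\frac12\gamma(v+av)\}$. Since $av\le v$, the
constraints on sets of common messages hold even with the noise power raised
to $1+ap+p$. The constraints on sets containing the private message follow
from the chain rule
\[
 \gamma\Big(\frac{p}{1+ap}\Big)+\gamma\Big(\frac{q}{1+ap+p}\Big)
 =\gamma\Big(\frac{p+q}{1+ap}\Big).
\]
The sum rate $2\gamma(t)+2r$ equals $\log F$, because $(1+t)(1+av)=A$ and
$(1+t)^2(1+v+av)=B$.
\end{IEEEproof}

We can now state the main theorem. Let
\[
 R_{sym}=\max_{0\le\lambda\le1}R_{HK}(\lambda,\lambda),
\]
and define the thresholds
\[
 P'=\frac{1-a}{a^2},\qquad P''=\frac{1-a^3}{a^3(1+a)} .
\]

\begin{theorem}[Mehanna, Marcos and Jindal]\label{thm:main}
For all $0<a<1$ and $P>0$,
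\begin{equation}\label{eq:rate}
 R_{sym}=\begin{cases}
 2\gamma\big(\frac{P}{1+aP}\big), & P\le P',\\[4pt]
 2\gamma\big(\frac{(1-a)c+aP}{1+ac}\big), & P'<P\le P'',\\[4pt]
 \gamma\big(\frac{1-a}{2a}\big)+\gamma\big(\frac{(1+a)^2P-(1-a)}{2}\big),
 & P>P'',
 \end{cases}
\end{equation}
where $c=a^2P+a-1$. The maximum is attained at
\begin{equation}\label{eq:split}
 \lambda^*_{sym}=\begin{cases}
 1, & P\le P',\\[2pt]
 \frac{a^2P+a-1}{P}, & P'<P\le P'',\\[4pt]
 \frac{1-a}{(1+a)aP}, & P>P''.
 \end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The proof explains the form of the answer. The single number $c$ is both the
private power at which the two bounds cross and, up to sign, the slope of $A$
as a function of $t$. If $c\le0$, all power can go to the private message. If
$c>0$, the best private power is $c$, capped at $(1-a)/(a+a^2)$.

\subsection{Unequal Power Splits}

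Appendix~\ref{app:main} shows that $A$ is nonincreasing in $p$ when $c\ge0$
and increasing when $c<0$. This also settles the problem without the
restriction $\lambda_1=\lambda_2$.

\begin{corollary}\label{cor:equal}
In the model of Section~II, $R_{HK}(\lambda_1,\lambda_2)\le R_{sym}$ for all
$\lambda_1,\lambda_2\in[0,1]$.
\end{corollary}

\begin{IEEEproof}
By symmetry, assume $p_1\le p_2$. The two sums of constraints used in
Proposition~\ref{prop:rate} now give
\begin{align}
 2^{R_{HK}}&\le A(p_1)A(p_2),\label{eq:b1}\\
 2^{R_{HK}}&\le\frac{S(1+p_1+ap_2)}{(1+ap_1)(1+ap_2)}.\label{eq:b2}
\end{align}
The right side of (\ref{eq:b2}) is nonincreasing in $p_2$, so it is at most
$B(p_1)$. If $c\ge0$, then $A(p_2)\le A(p_1)$, and hence
$2^{R_{HK}}\le F(p_1)$. If $c<0$, then (\ref{eq:b1}) gives
$2^{R_{HK}}\le A(P)^2=F(P)$.
\end{IEEEproof}

The gain from unequal splits reported in \cite{MMJ} refers to a different
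quantity. After its terms are collected, the expression in
\cite[Proposition~1]{MMJ} is
$\widetilde R(\lambda_1,\lambda_2)=\min\{\Phi_1,\Phi_2\}$, where
\begin{align*}
 \Phi_1&=\log\big(A(p_1)A(p_2)\big),\\
 \Phi_2&=\log\frac{S\sqrt{(1+p_1+ap_2)(1+p_2+ap_1)}}{(1+ap_1)(1+ap_2)} .
\end{align*}
Here $\Phi_2$ is the \emph{average} of the rate bound in (\ref{eq:b2}) and its
mirror image, whereas (\ref{eq:mac}) imposes both. Such averages arise in
coded time sharing when the users exchange their splits half of the time;
compare \cite{Sason} and \cite[Remark~5]{Nam}. For equal splits
$\widetilde R=R_{HK}$, so the distinction does not affect
Theorem~\ref{thm:main}. For unequal splits $\widetilde R$ can be larger, as
Section~\ref{sec:num} shows.

The conjecture in \cite{MMJ} is that $\widetilde R$ is maximized either by
equal splits or by making one user's message entirely common. Write
$R_{asym}=\max_{0\le\lambda\le1}\widetilde R(0,\lambda)$.

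\begin{theorem}\label{thm:conj}
For all $0<a<1$ and $P>0$,
\[
 \max_{0\le\lambda_1,\lambda_2\le1}\widetilde R(\lambda_1,\lambda_2)
 =\max\{R_{sym},R_{asym}\}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:conj}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

The following values can be checked by hand and play no part in the proofs.
For $a=1/4$, the thresholds are $P'=12$ and $P''=50.4$. The table gives one
example from each regime, with $p^*=\lambda^*_{sym}P$.

\begin{center}
\begin{tabular}{ccccc}
\hline
$P$ & $c$ & $p^*$ & $A(p^*)^2$ & $B(p^*)$\\
\hline
$8$ & $-0.25$ & $8$ & $121/9$ & $121/9$\\
$28$ & $1$ & $1$ & $51.84$ & $51.84$\\
$100$ & $5.5$ & $2.4$ & $315.0625$ & $196.875$\\
\hline
\end{tabular}
\end{center}

Now take $P=100$ and $(\lambda_1,\lambda_2)=(0,0.08)$. Then (\ref{eq:b2})
gives $R_{HK}\le\log126$, while
$\widetilde R=\log(126\sqrt3)\approx\log218.2$. Thus $\widetilde R$ exceeds
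$R_{sym}=\log196.875$, but it is not attained in the HK region without time
sharing.

\section{Conclusions}

For the symmetric weak Gaussian interference channel with Gaussian codebooks
and no time sharing, we obtained: (a) a self-contained proof of the optimal
equal split and its sum rate, based on three algebraic identities; and (b) a
short argument that unequal splits do no better. We also proved the conjecture
of \cite{MMJ} on the maximizers of the averaged expression $\widetilde R$.
General time sharing with power control is not treated here.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:rate}, we must maximize $F=\min\{A^2,B\}$ over
$0\le p\le P$. The variable $t=p/(1+ap)$ increases with $p$, and
$1/(1+ap)=1-at$. Hence (\ref{eq:AB}) becomes a line and a parabola:
\begin{align}
 A&=(1+aP)(1-at)+t=1+aP-ct,\label{eq:line}\\
 B&=S(1+t)(1-at).\label{eq:parabola}
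\end{align}
Expanding (\ref{eq:AB}) also gives
\begin{align}
 (1+ap)^2(A^2-B)&=(1+aP+p)^2-S(1+p+ap)\nonumber\\
 &=p^2-(P+c)p+Pc\nonumber\\
 &=(P-p)(c-p).\label{eq:factor}
\end{align}
So $F=B$ where $p\le c$, and $F=A^2$ where $p\ge c$. Recall that $A>0$ and
$c<P$.

If $c\le0$, then $F=A^2$ throughout. This is nondecreasing by (\ref{eq:line}),
so $p^*=P$ is optimal.

If $c>0$, then $F=A^2$ decreases on $[c,P]$, so the maximum lies in $[0,c]$,
where $F=B$. The concave parabola (\ref{eq:parabola}) peaks midway between its
roots $-1$ and $1/a$, at
\[
 t_0=\frac{1-a}{2a},\quad\text{that is, at}\quad
 p_0=\frac{t_0}{1-at_0}=\frac{1-a}{a(1+a)} .
\]
Therefore $p^*=\min\{c,p_0\}$.

It remains to read off the formulas. The condition $c\le0$ is $P\le P'$. The
condition $c\le p_0$ is $a^2P\le(1-a)(1+a+a^2)/(a+a^2)$, that is, $P\le P''$.
This proves (\ref{eq:split}). At $p^*=P$ and at $p^*=c$, the rate is
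\[
 2\log A(p^*)=2\gamma\bigg(\frac{(1-a)p^*+aP}{1+ap^*}\bigg).
\]
At $p^*=p_0$, it is
\[
 \log B(p_0)=\gamma(t_0)+\log\frac{(1+a)S}{2},
\]
and $(1+a)S/2=1+\big((1+a)^2P-(1-a)\big)/2$. These are the three lines of
(\ref{eq:rate}). \hfill$\blacksquare$

\section{Proof of the Rate Splitting Conjecture}\label{app:conj}

We prove Theorem~\ref{thm:conj}. By symmetry, it suffices to maximize
$\widetilde R$ over the triangle $\Delta=\{0\le p_1\le p_2\le P\}$. Put
\[
 s_i=\frac1{1+ap_i},\qquad \sigma=s_1+s_2,\qquad \tau=s_1s_2 .
\]
We have $aA(p_i)=1+cs_i$ and $a(1+p_i+ap_j)\tau=s_j+as_i-\tau$. Multiplying
each identity by its mirror image gives
\begin{align*}
 a^2\,2^{\Phi_1}&=1+c(\sigma+c\tau),\\
 (a/S)^2\,2^{2\Phi_2}&=(\sigma-\tau)(a\sigma-\tau)+(1-a)^2\tau .
\end{align*}
Along any line $\sigma+c\tau=\text{constant}$, the first expression is
constant. The second is a quadratic in $\tau$ with leading coefficient
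$(1+c)(1+ac)$, which is positive because $c>-1$. It is therefore convex along
the line.

The numbers $s_1\ge s_2$ are the roots of $X^2-\sigma X+\tau$. Hence
$(p_1,p_2)\mapsto(\sigma,\tau)$ maps $\Delta$ bijectively onto a compact set
$K$. It takes interior points to interior points, since distinct real roots
remain real and vary continuously under small changes of $(\sigma,\tau)$.

Given a point of $K$, take the longest segment in $K$ that contains it and
lies on a line $\sigma+c\tau=\text{constant}$. The endpoints of this segment
come from the boundary of $\Delta$. At one of them, $\Phi_1$ is unchanged and,
by convexity, $\Phi_2$ is no smaller. So $\widetilde R$ attains its maximum on
one of the sides $p_1=p_2$, $p_1=0$ or $p_2=P$.

The maxima on the first two sides are $R_{sym}$ and $R_{asym}$. On the third
side,
\[
 \Phi_2-\Phi_1=\frac12\log\frac{1+P+ap_1}{1+aP+p_1}\ge0,
\]
because $(1-a)(P-p_1)\ge0$. Thus $\widetilde R=\log\big(A(p_1)A(P)\big)$
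there, which is monotone in $p_1$ by (\ref{eq:line}). Its maximum is at
$p_1=0$ or $p_1=P$, and these points lie on the first two sides.
\hfill$\blacksquare$

\end{document}
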